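# When PCA Stops Collaborating: A Sharp Threshold at Zipf's Law

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when principal component analysis (PCA), used for recommendations, memorizes the most popular items and discards the rest. Liu, Baek and Eliassi-Rad proved that the PCA projection converges to the coordinate projection on the popular items. Their theorem requires each item to be liked by either $\Omega(n)$ or $O(1)$ of the $n$ users, and the rank to equal the number of popular items. We show that no popularity gap is needed.

Suppose the $j$-th item has an audience of size proportional to $nj^{-\alpha}$, drawn from a latent taste model. We prove that the projection of growing rank $r$ converges to the coordinate projection **if and only if** $\alpha\ge1$ and $r=o(\sqrt{n/\log n})$. For $\alpha>1$, convergence holds for tastes of any dimension. For $k$ balanced taste dimensions and moderate ranks, the squared Frobenius distance is asymptotic to $2k/\log r$ at $\alpha=1$, and to $(2k/\pi^2)\sin^2(\pi/\alpha)\log r$ for $1/2<\alpha<1$. We also give a deterministic criterion that contains the earlier theorem.

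## 1 Introduction

A low-rank recommender is meant to learn which items go together. When some items are far more popular than others, it can instead spend its rank on copying the popular ones. This paper determines how unequal popularity must be for that to happen.

**PCA and collaborative filtering.** Given a user-item matrix $X$, PCA computes a rank-$r$ projection $P_r$ and scores items by $XP_r$. Liu, Baek and Eliassi-Rad [11] identified two ways in which this is unfair to items. An unpopular item is *discarded* when its column of $P_r$ is nearly zero. A popular item is *memorized* when its column is nearly a coordinate vector.

Their Theorem 1 shows that both can occur for all items at once: $\|P_r-I_r\|_F\to0$, where $I_r$ projects onto the $r$ most popular items. We call this *collapse*. In their setting, audience size falls by a factor of order $n$ between items $r$ and $r+1$. In a long-tailed catalog, this factor tends to one.

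**Contributions.**

1. We give a deterministic criterion for collapse (Theorem 1). It contains Theorem 1 of [11] and also applies without a popularity gap (Corollary 2).
2. For power-law popularity and random audiences, we give a necessary and sufficient condition for collapse. This is our main result (Theorem 3).
   - (a) The critical exponent is that of Zipf's law, $\alpha=1$, and collapse occurs at the critical value.
   - (b) The critical rank is $\sqrt{n/\log n}$, including the logarithm.
3. We quantify the distance from collapse, with exact constants at and below the critical exponent (Theorem 4).

Section 2 reviews earlier work, Section 3 states the results, and Section 4 discusses their scope. The proofs are in Appendix A.

## 2 Related Work

**Unfairness of PCA.** The closest work is [11], whose proof applies the Davis–Kahan theorem after deleting the unpopular columns. Under power-law popularity, that upper bound is at least of order $\sqrt r$. Fedorova, Kitch and Podimata [4] analyze rank truncation in a strategic setting, also for matrices with a popularity gap. Table 1 compares the settings.

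| | Theorem 1 of [11] | Theorem 3 |
|---|---|---|
| Audience ratio of items $r$ and $r+1$ | $\Omega(n)$ | $1+o(1)$ |
| Smallest memorized audience | $\Omega(n)$ | $o(n)$ |
| Largest discarded audience | $O(1)$ | polynomial in $n$ |
| Rank | number of popular items | growing, $o(\sqrt{n/\log n})$ |
| Audiences | deterministic | random |
| Converse | no | yes |

*Table 1: Conditions under which PCA collapses.*

**Perturbation of eigenspaces.** Measuring a perturbation relative to each eigenvalue's distance from the cutoff is an established technique; see Mas and Ruymgaart [13] and Jirak and Wahl [8]. Theorem 1 is a variant of such bounds, and we claim no novelty for its method. The rate $r^2\log r/n$ appears in [8] for the squared distance between sample and population projections. That result needs $r\log r\lesssim\sqrt n$ and uniformly bounded standardized moments, which rare binary items do not have. It also leaves open our central question, whether the population projection is itself close to $I_r$. The bias that an unequal diagonal causes in PCA is studied by Zhang, Cai and Wu [15].

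**Popularity bias and localization.** Lin et al. [10] and Lyubinin [12] bound the alignment between the popularity vector and the leading singular vectors. Buc-d'Alché and Knowles [2] prove that extremal eigenvectors of sparse inhomogeneous graphs localize around high-degree vertices. They require expected degrees below the square root of the number of vertices, whereas our leading items reach a constant fraction of users.

**The orthogonality catastrophe.** Anderson [1] discovered that a localized perturbation can move a spectral projection by a logarithmically growing squared distance, with a coefficient determined by a phase shift. Rigorous versions for Schrödinger operators appear in [5, 6, 7]. The logarithm and the squared sine in Theorem 4 are an instance of that mechanism. We prove the version we need directly.

## 3 Unfairness of PCA without a Popularity Gap

We first fix notation, then treat arbitrary matrices, and finally state the sharp results for power-law popularity.

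| Symbol | Meaning |
|---|---|
| $n,m,r$ | numbers of users, items and components |
| $C=X^\top X$ | co-occurrence matrix of $X\in\mathbb R^{n\times m}$ |
| $d_j=C_{jj}$ | audience size of item $j$, with $d_1\ge\dots\ge d_m$ |
| $D$ | $\operatorname{diag}(d_1,\dots,d_m)$ |
| $I_r$ | projection onto the first $r$ coordinates |
| $\Pi=\mathbb EX$, $\pi_j$ | interaction probabilities, and their $j$-th column |

*Table 2: Notation.*

### 3.1 PCA Preliminaries

The matrix $P_r$ projects onto $r$ leading eigenvectors of $C$, with ties broken arbitrarily. Because it is an orthogonal projection,
$$\mathcal E_r:=\|P_r-I_r\|_F^2=\sum_{j\le r}\bigl(1-(P_r)_{jj}\bigr)+\sum_{j>r}(P_r)_{jj}.$$
Thus $\mathcal E_r$ adds up, over the whole catalog, how far each item is from being memorized or discarded. It also bounds the sum of squares of the off-diagonal entries of $P_r$.

### 3.2 A Criterion for Arbitrary Matrices

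**Theorem 1.** *Let $X$ be any real matrix, let $1\le h\le r<m$, and let $d_r>t>d_{r+1}$. Suppose that, for some $c\in(0,1]$, the leading $h\times h$ block of $C$ is at least $c\operatorname{diag}(d_1,\dots,d_h)$ in the semidefinite order, and $cd_h\ge2t$. Put*
$$\eta^2=\sum_{j\ne l,\ \max(j,l)>h}\frac{C_{jl}^2}{|d_j-t|\,|d_l-t|}.$$
*If $\eta^2\le c/8$, then $\mathcal E_r\le2\eta^2/c$.*

In [11], $X$ is binary and $m=o(n)$. The $M$ popular columns have smallest squared singular value at least $cn$, and each other column has at most $K=O(1)$ ones. Taking $h=r=M$ and $t=c^2n/2$ gives $\eta=O(mK/n)$, which recovers their theorem.

The criterion also applies when popularity decays smoothly.

**Assumption 1 (Power-law popularity).** Fix $\alpha>0$ and $\rho,\varepsilon\in(0,1)$. The matrix $X$ is binary, with $d_j=\lfloor\rho nj^{-\alpha}\rfloor$. As $n\to\infty$,
$$r\to\infty,\qquad 2r\le m\le n,\qquad r^{\max(1,\alpha)}\le n^{1-\varepsilon},\qquad d_r>d_{r+1}.$$

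The last condition makes the $r$ most popular items well defined. It is automatic when $r=o(n^{1/(1+\alpha)})$.

**Corollary 2.** *Let Assumption 1 hold with $\alpha>1$. Suppose the block condition of Theorem 1 holds with fixed $c$ for some $h\to\infty$, $h=o(r)$. Suppose each user has at most $B_1$ items and $C_{jl}\le\kappa d_jd_l/n+B_2$ for $j\neq l$, with $\kappa$ fixed. If $B_1B_2r^{2+\alpha}=o(n)$, then $\mathcal E_r\to0$.*

### 3.3 Sharp Guarantees under Power-Law Popularity

To find the exact boundary, we let each item draw its audience at random.

**Assumption 2 (Audiences).** The columns of $X$ are independent. Column $j$ has exactly $d_j$ ones, and its entries are negatively associated: increasing functions of disjoint sets of entries have nonpositive covariance. For a constant $\kappa>1$,
$$\frac{d_j}{\kappa n}\le\Pi_{ij}\le\min\Bigl(\frac{\kappa d_j}{n},\,1-\frac1\kappa\Bigr).$$

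**Assumption 3 (Finitely many tastes).** For a fixed $k$, we have $\pi_j=d_jUv_j/\sqrt n$, where $U\in\mathbb R^{n\times k}$ has orthonormal columns and $v_j\in\mathbb R^k$.

When $\alpha\le1$, we also ask that tastes be spread evenly along the popularity ranking.

**Assumption 4 (Balanced tastes).** For a fixed positive definite $\Gamma$, we have $\|v_j\|^2=\operatorname{tr}\Gamma$ for all $j$, and $\|\sum_{j\in J}(v_jv_j^\top-\Gamma)\|\le\kappa$ for every interval $J$ of items.

**Remark 1.** Any inclusion probabilities summing to $d_j$ can be realized with negative association by pivotal sampling [3, 9]. Uniformly random audiences satisfy Assumptions 2–4 with $k=1$. For an example with real tastes, split the users into $k$ equal groups and assign item $j$ to group $j\bmod k$. With $0<q<1$ and $\rho k<1$, set $\Pi_{ij}=(d_j/n)(1-q+qk)$ inside that group and $\Pi_{ij}=(d_j/n)(1-q)$ outside it.

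**Theorem 3.** *Let Assumptions 1–3 hold, together with Assumption 4 if $\alpha\le1$. Then*
$$\|P_r-I_r\|_F\to0\ \text{ in probability}\quad\Longleftrightarrow\quad\alpha\ge1\ \text{ and }\ r^2\log n=o(n).$$
*When $\alpha>1$, the implication from right to left does not require Assumption 3.*

The next theorem gives the rates.

**Theorem 4.** *Under the assumptions of Theorem 3:*

*(a) If $\alpha>1$ and $r^2\log n=o(n)$, then, even without Assumption 3,*
$$\mathcal E_r=O_P\Bigl(r^{2-2\alpha}\log r+\frac{r^2\log n}{n}\Bigr).$$

*(b) If $\alpha=1$ and $r^2\log n=o(n)$, then*
$$\sqrt{\mathcal E_r}=(1+o(1))\sqrt{\frac{2k}{\log r}}+O_P\Bigl(r\sqrt{\frac{\log n}{n}}\Bigr).$$

*(c) If $1/2<\alpha<1$, $r=o(m)$ and $r^\alpha m^{1-\alpha}\le n^{1/2-\varepsilon}$, then*
$$\frac{\mathcal E_r}{\log r}\to\frac{2k}{\pi^2}\sin^2\frac\pi\alpha\quad\text{in probability}.$$

*(d) If $\alpha\ge1$ and $r^2\log n\ge cn$ for a constant $c>0$, then there is $c'>0$ such that, for large $n$,*
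$$\mathbb P\Bigl(\mathcal E_r\ge c'\,\frac{r^2\log n}{n}\Bigr)\ge c'.$$

The threshold has a simple explanation. Near rank $r$, two items share about $d_r^2/n$ users, while consecutive audience sizes differ by about $d_r/r$. The ratio is of order $r^{1-\alpha}$, so at $\alpha=1$ first-order perturbation theory predicts that collapse fails. However, the more popular items absorb the shared taste directions, which weakens the coupling near rank $r$ by a factor of order $\sum_{j\le r}d_j/n$. At $\alpha=1$ this factor is $\log r$, and that suffices for collapse.

## 4 Discussion

**Implications for the unfairness mechanisms.** The two mechanisms of [11] do not depend on a cliff in popularity or on one unlucky choice of rank. They hold across a polynomial range of ranks, even when tastes are strong. The constants in Theorem 4(b) and (c) do not depend on $\Gamma$, so stronger tastes do not change the leading term. In the range of (c), where collapse fails, all but $O_P(\log r)$ items are still memorized or discarded, to any fixed tolerance.

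**Limitations.** Theorem 3 concerns random audiences; our worst-case statements are Theorem 1 and Corollary 2. We do not know how far Assumption 4 can be weakened. As in [11], the results measure the size of the collaborative entries of $P_r$. Small entries can still induce an informative ranking, and we make no claim about ranking metrics.

## 5 Conclusions

PCA can collapse onto the most popular items without any popularity gap. In the model studied here, it does so exactly when popularity decays at least as fast as Zipf's law and the rank is $o(\sqrt{n/\log n})$. A natural next question is how item re-weighting moves these two thresholds.

## A Proofs

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_4$ for the Schatten 4-norm. Constants in $\lesssim$ and $\asymp$ depend only on the fixed parameters. From A.2 onward, $n$ is sufficiently large.

### A.1 Proof of Theorem 1

Let $H=C-t$. Let $H_0$ keep the leading $h\times h$ block and the diagonal of $H$, and put $E=H-H_0$. The positive spectral projection of $H_0$ is $I_r$, and $|H_0|\succeq\frac c2\operatorname{diag}(|d_j-t|)$. Since $\operatorname{tr}(AEAE)$ is monotone in $A\succeq0$, the matrix $K=|H_0|^{-1/2}E|H_0|^{-1/2}$ satisfies
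$$\zeta^2:=\|K\|_F^2\le2\eta^2/c\le1/4.$$
Hence $H_0+uE$ is invertible for $0\le u\le1$, and $P_r$ is the positive spectral projection of $H$.

With $R=(H-iy)^{-1}$ and $R_0=(H_0-iy)^{-1}$,
$$P_r-I_r=\frac1{2\pi}\int_{\mathbb R}(R-R_0)\,dy=\frac1{2\pi}\int_{\mathbb R}(-R_0ER_0+R_0ERER_0)\,dy.$$
Work in an eigenbasis of $H_0$, with eigenvalues $\lambda_a$. The first term has nonzero entries only where $\lambda_a\lambda_b<0$. These have modulus $|E_{ab}|/(|\lambda_a|+|\lambda_b|)\le|K_{ab}|/2$, so its Frobenius norm is at most $\zeta/2$.

A Neumann series gives $\||H_0|^{1/2}R|H_0|^{1/2}\|\le2$. The second term therefore has Frobenius norm at most $\frac1\pi\int\|R_0|H_0|^{1/2}K\|_F^2\,dy=\zeta^2$. The total is at most $\zeta$. ∎

### A.2 Moments of the Co-occurrence Matrix

Let $Z=X-\Pi$ have columns $\xi_j$, with covariance matrices $\Sigma_j$. Put
$$a_j=d_j-\|\pi_j\|^2,\qquad\Delta=\operatorname{diag}(a_j),\qquad\mu_{jl}=d_jd_l/n.$$
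Let $V=\Pi^\top$ if $\alpha>1$ and $V=\Pi^\top U$ if $\alpha\le1$, so that $VV^\top=\Pi^\top\Pi$. Then
$$C=C_0+N,\qquad C_0=\Delta+VV^\top,\qquad N=\Xi+\Lambda,$$
where $\Xi$ and $\Lambda$ are $Z^\top Z$ and $\Pi^\top Z+Z^\top\Pi$ with their diagonals set to zero. Since $\|\pi_j\|^2\le d_j\max_i\Pi_{ij}$,
$$\|\pi_j\|^2\le\kappa d_j^2/n,\qquad d_j/\kappa\le a_j\le d_j.\tag{1}$$

**Claim 5.** *In (a) and (b), different index symbols denote different items.*

*(a) $\|\Sigma_j\|\lesssim d_j/n$. The variables $\Xi_{jl}$, $j<l$, are centered and uncorrelated, with $\mathbb E\Xi_{jl}^2\asymp\mu_{jl}$ and $\mathbb E[\Xi_{jl}^2\mid\xi_j]\lesssim\mu_{jl}$.*

*(b) We have*
$$\mathbb E\Xi_{jl}^4\lesssim\mu_{jl}^2+\mu_{jl},\qquad\mathbb E\Xi_{jl}^2\Xi_{ji}^2\lesssim\mu_{jl}\mu_{ji},\qquad|\mathbb E\Xi_{ij}\Xi_{jl}\Xi_{lj'}\Xi_{j'i}|\lesssim\frac{d_id_jd_ld_{j'}}{n^3}.$$

*(c) For deterministic $x,y\in\mathbb R^m$, $\ \mathbb E(y^\top Nx)^2\lesssim(x^\top C_0x)(y^\top C_0y)/n$.*

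*Proof.* (a) The matrix $\Sigma_j$ has zero row sums and nonpositive off-diagonal entries. Its norm is thus at most twice its largest diagonal entry. The conditional bound follows from $\|\xi_j\|^2\le\sum_i|\xi_j(i)|\le2d_j$. In $\mathbb E\Xi_{jl}^2=\operatorname{tr}(\Sigma_j\Sigma_l)$, the off-diagonal products are nonnegative and the diagonal products sum to $\gtrsim\mu_{jl}$. In a product of two different entries, some centered column occurs exactly once, so the expectation is zero.

(b) Shao's theorem [14] states that the expectation of a convex function of a sum of negatively associated variables is at most its value for independent variables with the same marginals. Applying it to the positive and negative parts of $y$ gives
$$\mathbb E\langle y,\xi_j\rangle^4\lesssim(d_j/n)^2\|y\|^4+(d_j/n)\textstyle\sum_iy_i^4.$$
Take $y=\xi_l$ for the first bound. For the second, condition on $\xi_j$. The third expectation is the trace of a product of four covariance matrices of size $n\times n$.

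(c) By (a), $\mathbb E(y^\top\Xi x)^2\lesssim(x^\top Dx)(y^\top Dy)/n$. Also
$$y^\top\Lambda x=\sum_l\bigl\langle\xi_l,\ x_l\Pi y+y_l\Pi x-2x_ly_l\pi_l\bigr\rangle$$
has variance $\lesssim\sum_l(d_l/n)(x_l^2\|\Pi y\|^2+y_l^2\|\Pi x\|^2+x_l^2y_l^2d_l)$. Now use $D\preceq\kappa C_0$ and $\Pi^\top\Pi\preceq C_0$. ∎

### A.3 The Cutoff, and the Proof of Corollary 2

Put
$$x_j=\rho nj^{-\alpha},\qquad\delta=\frac{x_r}{r},\qquad\nu=\frac{rx_r}{\alpha n}=\frac\rho\alpha r^{1-\alpha}.$$
Call $j\le r/2$ the *head*, $r/2<j\le2r$ the *window*, and $j>2r$ the *tail*. Let $g_j=\delta(|j-r|+1)$ in the window and $g_j=d_j+x_r$ elsewhere.

Let $t_0=(d_r+d_{r+1})/2$. For $j\le r$, we have $2(d_j-t_0)\ge d_j-d_{r+1}\ge\max(1,x_j-x_{r+1}-1)$. The case $j>r$ is symmetric. Hence
$$|d_j-t_0|\gtrsim g_j+1.\tag{2}$$

*Proof of Corollary 2.* Take $t=t_0$ and $u_j=1/|d_j-t|$. Since $h=o(r)$, we have $cd_h\ge2t$. The overlap hypothesis gives $C_{jl}^2\le4\kappa^2\mu_{jl}^2+2B_2C_{jl}$. Also $\sum_lC_{jl}\le B_1d_j$. Using $2u_ju_l\le u_j^2+u_l^2$ and (2),
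$$\eta^2\lesssim\sum_j\frac{d_j^2u_j}{n}\sum_{l>h}\frac{d_l^2u_l}{n}+B_1B_2\sum_jd_ju_j^2\lesssim h^{1-\alpha}+r^{1-\alpha}\log r+\frac{B_1B_2r^2}{d_r}\to0.\qquad∎$$

From here through A.5, assume the hypotheses of Theorem 4(a), (b) or (c). Then $r=o(\sqrt n)$, so $\delta\to\infty$ when $\alpha\le1$. We choose a cutoff $t=(1+o(1))x_r$ such that
$$a_j>t\iff j\le r,\qquad|a_j-t|\gtrsim g_j+1.\tag{3}$$

**If $\alpha>1$,** take $t=t_0$. For $j>r$, (3) follows from (2) and $a_j\le d_j$. If $d_j\ge2\kappa t$, it follows from $a_j\ge d_j/\kappa$. For the remaining items, $d_j-a_j=O(t^2/n)=o(\delta)$.

**If $\alpha\le1$,** then $a_j=d_j-\beta d_j^2/n$ with $\beta=\operatorname{tr}\Gamma$. The map $x\mapsto x-\beta x^2/n$ has slope in $[1/2,1]$ on $[0,n/(4\beta)]$, and items beyond this range have $a_j\ge d_j/\kappa\gg d_r$. So the interval $(a_{r+1},a_r)$ has length $\asymp\delta$ and contains no $a_j$. By interlacing, it contains at most $k$ eigenvalues of $C_0$.

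Choose $t$ in its middle third, at distance $\gtrsim\delta$ from the spectrum of $C_0$. Then (3) follows as (2) did. From $a_j-a_r=(d_j-d_r)(1-\beta(d_j+d_r)/n)$, we also get
$$a_j-t=x_j-x_r+O\bigl(\delta+g_j(d_j+t)/n\bigr),\qquad|a_j-t|\lesssim g_j\qquad(\alpha\le1).\tag{4}$$

Let $\gamma$ be the counterclockwise square with corners $\pm t\pm it$. For $z\in\gamma$, let $s=s(z)$ be $1+\delta$ plus the distance from $z$ to $t$ along $\gamma$. Put $w_j=w_j(z)=1/|a_j-z|$. Away from the right side of the square, $|a_j-z|\asymp a_j+t$. Together with (3), this gives
$$w_j(z)\lesssim\frac1{g_j+s},\qquad w_j(z)\lesssim w_j(t),\qquad\oint\frac{|dz|}{s}\lesssim\log r.\tag{5}$$

**Claim 6.** *Let $z,z'\in\gamma$, with $s=s(z)\le s'=s(z')$.*

*(a) $\sum_jd_j^2w_j(z)w_j(z')/n\lesssim\nu(1+\log(s'/s))/s'$.*

*(b) $\sum_{j>r/2}d_j^2w_j/n\lesssim\nu\log r$, and $\sum_jd_j^2w_j/n\lesssim1+\nu\log r$.*

*(c) $\sum_jd_jw_j$ is $\lesssim r\log n$ if $\alpha\ge1$, and $\lesssim n^{1/2-\varepsilon}\log n$ if $\alpha<1$.*

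*(d) $\sum_jd_jw_j^2\lesssim r/\sqrt s$ if $\alpha\ge1$.*

*Proof.* In the window, $d_j\asymp t$ and $t^2/n\asymp\nu\delta$. There we use
$$\sum_{i=0}^r\frac1{\delta i+s}\lesssim\frac{\log r}\delta,\qquad\sum_{i\ge0}\frac1{(\delta i+s)(\delta i+s')}\lesssim\frac{1+\log(s'/s)}{\delta s'}.$$
In the head, use $w_j\lesssim1/d_j$. In the tail, use $w_j\lesssim1/t$ and $\sum_{j>r}d_j^2\lesssim rt^2$, which holds because $\alpha>1/2$. The sum $\sum_{j>r}d_j/t$ is $\lesssim r\log n$ for $\alpha\ge1$, and $\lesssim r^\alpha m^{1-\alpha}$ for $\alpha<1$. This proves (a)–(c). For (d), it gives $r/s+r\log n/t$, which suffices because $1\le s\lesssim t$ and $t\gtrsim n^\varepsilon$. ∎

### A.4 The Expected Matrix

Define
$$R_0=(\Delta-z)^{-1},\quad R_1=(C_0-z)^{-1},\quad F=V^\top R_0V,\quad T=(I+F)^{-1}.$$
The matrix $\Delta+uVV^\top-z$ is invertible exactly when $I+uF$ is. The Woodbury identity gives
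$$R_1-R_0=-R_0VTV^\top R_0.\tag{6}$$
Let $P^0$ be the spectral projection of $C_0$ above $t$. Set $\tau=1$, $1/\log r$ or $1/\nu$ according as $\alpha>1$, $\alpha=1$ or $\alpha<1$. Call $z=t+iy$ *central* if $\delta\log r\le|y|\le t/\log r$.

**Claim 7.** *On $\gamma$, $\|T\|\lesssim\tau$. The rank of $P^0$ is $r$ if $\alpha\ge1$, and lies in $[r,r+k]$ if $\alpha<1$. If $\alpha\le1$, then uniformly over central $z$,*
$$T(z)=\frac{\Gamma^{-1}+o(1)}{f_\pm},\qquad|f_\pm|=\begin{cases}\nu\log r,&\alpha=1,\\ \nu\pi/|\sin(\pi/\alpha)|,&\alpha<1.\end{cases}$$
*Here $\pm$ is the sign of $y$, and $f_+,f_-$ are complex conjugates that do not depend on $z$.*

*Proof.* **Case $\alpha>1$.** Items $j\le r$ have $a_j>\operatorname{Re}z$, so they contribute positive semidefinite terms to the Hermitian part of $F$. By (1) and Claim 6(b), the other items contribute norm $O(\nu\log r)=o(1)$. Thus $I+uF$ has Hermitian part at least $I/2$ for $0\le u\le1$. This gives $\|T\|\le2$. It also shows that no eigenvalue of $\Delta+uVV^\top$ crosses $t$, so the rank is $r$.

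**Reduction to a scalar when $\alpha\le1$.** Write $F=\sum_j\phi_jv_jv_j^\top$, where $\phi_j=d_j^2/(n(a_j-z))$, and put $f(z)=\sum_j\phi_j$. We have
$$|\phi_j-\phi_{j+1}|\lesssim\frac{d_j-d_{j+1}}n\,(d_jw_j+d_j^2w_jw_{j+1}).$$
Outside the window, the last factor is $O(1)$, so the sum telescopes to $O(1)$. Inside, that factor is $O(t^2/(g_j+s)^2)$ and $d_j-d_{j+1}\lesssim\delta$. Also $\phi_m=O(1)$. Summation by parts with Assumption 4 yields
$$F(z)=f(z)\Gamma+O(1+\nu\delta/s).\tag{7}$$

**Case $\alpha=1$.** Here $\nu=\rho$. In the head, $\phi_j=d_j/n+O(d_j^2/n^2+t/n)$, which sums to $\rho\log r+O(1)$. Items $j>3r/2$ contribute $O(rt/n)=O(1)$.

For the remaining items, $|d_j-t|\lesssim g_j$, so $\phi_j=t^2/(n(a_j-z))+O(t/n)$. Pair $j=r+1-i$ with $j'=r+i$. By (4) and Taylor's theorem, $|a_j+a_{j'}-2z|\lesssim s+\delta i^2/r$. These items therefore contribute at most a constant times
$$1+\frac{t^2}n\sum_{i\le r}\frac{s+\delta i^2/r}{(s+\delta i)^2}\lesssim1+\frac{t^2}{n\delta}\lesssim1.$$
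Thus $F=\nu\Gamma\log r+O(1)$ on all of $\gamma$, which gives both statements about $T$. Since $F(t)\succ0$, no eigenvalue crosses $t$.

**Case $\alpha<1$.** The rank statement follows from interlacing. The choice of $t$ gives $\|R_1-R_0\|\lesssim1/s$. Consider the $\min(r,\lceil As/\delta\rceil)$ items following item $r$, where $A$ is a large constant. They satisfy $|a_j-z|\lesssim s$ by (4). Assumption 4 then gives
$$\sigma_{\min}(R_0V)^2\gtrsim\frac{t^2}{ns^2}\cdot\frac s\delta\asymp\frac\nu s.$$
By (6), $\|T\|\lesssim1/\nu$.

Now let $z$ be central, and note that $\nu\to\infty$. Replace each $\phi_j$ by $x_j^2/(n(x_j-x_r-iy))$. By (4) and Claim 6(a)–(c), this changes $f$ by
$$O\bigl(1+\nu\delta/|y|+(t/n)\nu\log r\bigr)=o(\nu).$$
As a function of real $j\in[1,m]$, the new summand has total variation $O(1+\nu\delta/|y|)$. Its integrals over $(0,1)$ and $(m,\infty)$ are $O(1)$ and $O(\nu(r/m)^{2\alpha-1})$. So we may replace the sum by the integral over $(0,\infty)$, at cost $o(\nu)$.

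Substitute $u=x_j/x_r$, and put $\zeta=1+iy/x_r$ and $p=2-1/\alpha\in(0,1)$. Euler's beta integral gives
$$\frac{f(z)}\nu=\int_0^\infty\frac{u^{p-1}}{u-\zeta}\,du+o(1)=\frac{\pi(-\zeta)^{p-1}}{\sin\pi p}+o(1)=\frac{\pi e^{\mp i\pi(p-1)}}{\sin\pi p}+o(1).$$
Combining this with (7) finishes the proof. ∎

**Claim 8.** *We have $\|P^0-I_r\|_F^2\lesssim\tau^2\nu^2\log r$. If $\alpha\le1$, then*
$$\|P^0-I_r\|_F^2=(2k+o(1))\,\nu^2|f_+|^{-2}\log r.$$

*Proof.* We have $P^0-I_r=\frac1{2\pi i}\oint(R_1-R_0)\,dz$. With $S=V^\top R_0(z)R_0(z')V$, identity (6) gives
$$\|P^0-I_r\|_F^2=-\frac1{4\pi^2}\oint\!\!\oint\operatorname{tr}\bigl(T(z)\,S\,T(z')\,S\bigr)\,dz\,dz'.\tag{8}$$
By (1) and Claims 6(a) and 7, the integrand is
$$O\left(\tau^2\nu^2\,\frac{(1+|\log(s/s')|)^2}{\max(s,s')^2}\right).$$
Integration over $z'$ gives $O(\tau^2\nu^2/s)$. The upper bound then follows from (5).

Now let $\alpha\le1$ and fix $A\geq2$. By the same estimate, pairs with a noncentral point contribute $O(\tau^2\nu^2\log\log r)$. Central pairs with $|y/y'|\notin[1/A,A]$ contribute $O(\tau^2\nu^2A^{-1}\log^2\!A\,\log r)$.

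For the remaining pairs, uniformly,
$$S=\nu\Gamma\int_{\mathbb R}\frac{dx}{(x-iy)(x-iy')}+o(\nu/|y|).\tag{9}$$
To see this, fix $A'$. Items with $|j-r|>A'|y|/\delta$ contribute $O(\nu/(A'|y|)+\nu/t)$. For the others, $d_j=(1+o(1))x_r$, and (4) gives $a_j-t=-\alpha\delta(j-r)+o(|y|)$. Split these items into intervals whose length tends to infinity but is $o(|y|/\delta)$. On each interval, $v_jv_j^\top$ averages to $\Gamma+o(1)$. The result is a Riemann sum with density $x_r^2/(n\alpha\delta)=\nu$. Letting $A'\to\infty$ proves (9).

The integral in (9) is $0$ if $yy'>0$, and $2\pi/(|y|+|y'|)$ otherwise. Since $dz\,dz'=-dy\,dy'$, the remaining pairs contribute to (8) the amount
$$\frac{\nu^2}{|f_+|^2}\left(2k\iint\frac{dy\,dy'}{(y+y')^2}+o(\log r)\right)=\frac{\nu^2\log r}{|f_+|^2}\left(2k\,\frac{A-1}{A+1}+o(1)\right).$$
The double integral is over positive central values with ratio in $[1/A,A]$. Since $\tau\asymp1/|f_+|$, letting $A\to\infty$ completes the proof. ∎

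### A.5 Proof of Theorem 4(a)–(c)

These statements follow from Claim 8, the triangle inequality, and the next claim. Put $e_n=r^2\log n/n$.

**Claim 9.** *If $\alpha\ge1$, then $\|P_r-P^0\|_F=O_P(\sqrt{e_n})$. If $\alpha<1$, then $\|P_r-P^0\|_F\le\sqrt k+o_P(1)$.*

*Proof.* Let $W=\operatorname{diag}(w_j^{1/2})$, $K=WNW$ and $M=W^{-1}R_1W^{-1}$. By (6) and Claims 6(b) and 7,
$$\|M\|\le1+\|T\|\,\|WV\|_F^2\lesssim\begin{cases}1,&\alpha\ge1,\\ \log r,&\alpha<1.\end{cases}$$
By (5), $\|W\|^2\lesssim1/s$. Also by (5), the operator and Frobenius norms of $K(z)$ are at most a constant times those of $K(t)$.

Let $\mathcal G$ be the event that $\|M\|\|K\|\le1/2$ on $\gamma$. On $\mathcal G$,
$$(C_0+uN-z)^{-1}=W(I+uMK)^{-1}MW\qquad(0\le u\le1).$$
Hence the spectral projection $P'$ of $C$ above $t$ has the same rank as $P^0$. Moreover, $R=(C-z)^{-1}$ satisfies $\|W^{-1}RW^{-1}\|\le2\|M\|$.

**Case $\alpha<1$.** The diagonal of $C_0$ is $D$, so Claims 5(c) and 6(c) give $\mathbb E\|K(t)\|_F^2\lesssim n^{-2\varepsilon}\log^2n$. Thus $\mathbb P(\mathcal G)\to1$. Integrating $R-R_1=-R_1NR$ gives $\|P'-P^0\|_F\lesssim(\log r)^3\|K(t)\|_F=o_P(1)$. Finally, $P'-P_r$ is a projection of rank at most $k$.

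**Case $\alpha\ge1$.** Expand $\operatorname{tr}(W\Xi W)^4$ over closed walks of length four. Claim 5(b) covers the walks with two, three and four distinct vertices. With Claim 6, it gives
$$\mathbb E\|W\Xi W\|_4^4\lesssim\frac{(\sum d_j^2w_j^2)(\sum d_jw_j)^2}{n^2}+\frac{(\sum d_jw_j^2)^2}n+\frac{(\sum d_jw_j)^4}{n^3}\lesssim\frac{e_n^2\delta}s+\frac{e_n}s+\frac{e_n^2\log^2n}n.$$
Also
$$\mathbb E\|W\Lambda W\|_F^2\lesssim\sum_j\frac{d_j^2w_j}n\sum_l\frac{d_lw_l}n\lesssim\frac{e_n\log r}r.$$
Consequently,
$$\mathbb E\|K\|_4^2\lesssim e_n\sqrt{\frac\delta s}+\sqrt{\frac{e_n}s}+\frac{e_n\log n}{\sqrt n}+\frac{e_n\log r}r.\tag{10}$$
Taking $z=t$ shows that $\mathbb P(\mathcal G)\to1$. On $\mathcal G$ we have $P'=P_r$, and
$$P_r-P^0=\frac1{2\pi i}\oint(-R_1NR_1+R_1NRNR_1)\,dz.$$
By Hölder's inequality for Schatten norms, the second term has Frobenius norm $\lesssim\oint\|K\|_4^2\,|dz|/s$. This is $O_P(\sqrt{e_n})$ by (10).

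Let $\lambda_1\ge\dots\ge\lambda_m$ be the eigenvalues of $C_0$. Evaluate the first term by residues in their eigenbasis. By Claim 5(c), its expected squared Frobenius norm is
$$\lesssim\frac1n\sum_{a\le r<b}\frac{\lambda_a\lambda_b}{(\lambda_a-\lambda_b)^2}.\tag{11}$$
We use three facts about these eigenvalues.

- Since $C_0\succeq\Delta$, (3) gives $\lambda_a-t\gtrsim\delta(r+1-a)$ for $a\le r$.
- Since $-R_1(t)\preceq\|M(t)\|W(t)^2$, the number $1/(t-\lambda_{r+i})$ is at most a constant times the $i$-th largest $w_j(t)$. Thus $t-\lambda_{r+i}\gtrsim\delta\min(i,r)$.
- By Ky Fan's principle, $\sum_{b>r}\lambda_b\le\sum_{j>r}d_j\lesssim rt\log n$.

Each term in the sum (11) with $b\le2r$ is therefore $O(r^2/(b-a)^2)$, and these total $O(r^2\log r)$. Each term with $b>2r$ is $O(\lambda_b/t)$, and these total $O(r^2\log n)$. So (11) is $O(e_n)$. ∎

### A.6 Proof of Theorem 4(d)

At these ranks the expansion above need not converge. We use only that $P_r$ commutes with $C$. Let $H=\{j:r/2<j\le r\}$ and $H'=\{l:r<l\le2r\}$. Write $[\cdot,\cdot]$ for the commutator. For any matrix $Y$ supported on $H\times H'$,
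$$\langle Y,C\rangle=\langle Y,[I_r-P_r,C]\rangle\le\sqrt{\mathcal E_r}\,\|[C,Y]\|_F.\tag{12}$$

**Parameters.** We may assume $\varepsilon\le1/3$. Put
$$t=x_r,\quad\sigma^2=t^2/n,\quad L=\textstyle\sum_jd_j/n,\quad\theta=n^{-\varepsilon/4},\quad b=\theta r.$$
Then $1\lesssim L\lesssim\log n$, $t\gtrsim n^\varepsilon$, and $n^{1/3}\le r\le n^{1-\varepsilon}$. Together with $r^2\log n\ge cn$, these give
$$\theta^3r\ge1,\qquad\theta^3t\gtrsim L,\qquad r/n\le\theta,\qquad\sigma b\gtrsim1,\qquad\delta b=\theta t.\tag{13}$$
For $(j,l)\in H\times H'$, let $\omega_{jl}=(l-j+b)^{-2}$. Direct summation gives
$$\sum\omega_{jl}\asymp\log n,\quad\sum\omega_{jl}^2\lesssim b^{-2},\quad\max_j\sum_l\omega_{jl}^2\lesssim b^{-3},\quad\sum_l\Bigl(\sum_j\omega_{jl}\Bigr)^2\lesssim b^{-1}.$$
The same bounds hold with $j$ and $l$ exchanged.

**The test matrix.** Let $Y_0$ have entries $\omega_{jl}\Xi_{jl}$ on $H\times H'$, and zeros elsewhere. Let $Q$ and $Q'$ project orthogonally onto the vectors in $\ker\Pi$ supported on $H$ and $H'$, respectively. Set $Y=QY_0Q'$, so that $\Pi Y=0$ and $\Pi Y^\top=0$.

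By Assumption 3, each projection removes at most $k$ deterministic directions from its coordinate block. The entries of $Y_0$ are uncorrelated, so $\mathbb E\|u^\top Y_0\|^2$ and $\mathbb E\|Y_0u\|^2$ are $O(\sigma^2b^{-3})$ for each fixed unit vector $u$. Hence
$$\|Y-Y_0\|_F=O_P(\sigma b^{-3/2}).\tag{14}$$

**The left side of (12).** We have $\langle Y,C\rangle=\langle Y,\Xi\rangle$. The $H\times H'$ block of $\Xi$ has Frobenius norm $O_P(\sigma r)$. So (13) and (14) give
$$\langle Y,C\rangle=\sum\omega_{jl}\Xi_{jl}^2+O_P(\sigma^2).$$
By Claim 5, the sum has mean $\asymp\sigma^2\log n$ and second moment $\lesssim\sigma^4\log^2n+\sigma^2b^{-2}\lesssim\sigma^4\log^2n$. The Paley–Zygmund inequality shows that $\langle Y,C\rangle\gtrsim\sigma^2\log n$ with probability bounded away from zero.

**The right side of (12).** Let $\tilde D=\operatorname{diag}(\|\xi_j\|^2)$ and $B=\Xi+\Pi^\top Z$. Then
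$$[C,Y]=[\tilde D,Y]+BY-YB^\top.$$
In the window, $\tilde D_{jj}=d_j+O(t^2/n)=d_j+O(\delta)$ deterministically. The window columns of $B$ have total expected squared norm $O(rtL)$. By (13) and (14), replacing $Y$ by $Y_0$ on the right changes it by
$$O_P\bigl((t+\sqrt{rtL})\,\sigma b^{-3/2}\bigr)=O_P(\delta\sigma).$$
Since $|\tilde D_{jj}-\tilde D_{ll}|\lesssim\delta(l-j+b)$ on $H\times H'$, we have $\mathbb E\|[\tilde D,Y_0]\|_F^2\lesssim\delta^2\sigma^2\log n$.

Next, let $G$ be either $\Xi$ or $\Pi^\top Z$. Then
$$\mathbb E\|GY_0\|_F^2=\sum_{l\in H'}\sum_{j,j'\in H}\omega_{jl}\omega_{j'l}\sum_{i=1}^m\mathbb E[G_{ij}G_{ij'}\Xi_{jl}\Xi_{j'l}].$$
The inner sum is $O(\sigma^2tL)$ when $j=j'$, and $O(\sigma^4+Lt^3/n^2)=O(\sigma^4)$ otherwise.

- For $G=\Xi$, these bounds follow from Claim 5(b), treating $i=l$ separately.
- For $G=\Pi^\top Z$ and $j=j'$, conditioning on $\xi_j$ bounds the summand by $O(\sigma^2\|\pi_i\|^2t/n)$. For $j\ne j'$, the summand equals $\pi_i^\top\Sigma_j\Sigma_l\Sigma_{j'}\pi_i$. In both cases, use $\sum_i\|\pi_i\|^2\le nL$.

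By (13), therefore,
$$\mathbb E\|BY_0\|_F^2\lesssim\sigma^2tL/b^2+\sigma^4/b\lesssim\delta^2\sigma^2.$$
The term $Y_0B^\top$ is symmetric. Altogether, $\|[C,Y]\|_F=O_P(\delta\sigma\sqrt{\log n})$.

Substituting into (12) gives $\mathcal E_r\gtrsim(\sigma/\delta)^2\log n=r^2\log n/n$, with probability bounded away from zero. ∎

### A.7 Proof of Theorem 3

Sufficiency follows from Theorem 4(a) and (b). For $\alpha\ge1$, necessity follows by applying Theorem 4(d) along a subsequence. It remains to exclude collapse for every $\alpha\in(0,1)$ and every rank allowed by Assumption 1.

Put $t=x_r$ and $\psi(x)=t/(x+t)$. The function $\psi$ is decreasing with values in $(0,1]$, and $\psi(C)$ commutes with $P_r$. Let $u$ and $v$ be unit vectors supported on $j\le r$ and $j>r$, respectively. Collapse would imply
$$u^\top\psi(C)v=o_P(1),\qquad u^\top\psi(C)u\le v^\top\psi(C)v+o_P(1).\tag{15}$$

For deterministic $u,v$, we may replace $C$ by $C_0$ in (15). Indeed, for a deterministic unit vector $w$, put $x=(C_0+t)^{-1}w$. The resolvent identity gives $\|(\psi(C)-\psi(C_0))w\|\le\|Nx\|$. Since $x^\top C_0x\le1/t$, Claim 5(c) gives
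$$\mathbb E\|Nx\|^2\lesssim\frac{\sum_jd_j}{nt}\lesssim(r/n)^\alpha\to0.$$

Let $q=\sum_{j>r}d_j^2/t^2$, so that $q\gtrsim r$. Since $\alpha<1$, we have $n\lesssim\sum_{j\le r}d_j\lesssim rt$. Passing to a subsequence, one of two cases holds.

**Case $q=O(r)$.** Evaluate $R_0$, $F$ and $T$ at $z=-t$. Assumption 4, applied to the window items on each side of $r$, gives
$$\sigma_{\min}(I_rR_0V)^2\gtrsim r/n,\qquad\sigma_{\min}((I-I_r)R_0V)^2\gtrsim r/n.$$
Also $\|I+F\|\lesssim1+(r+q)t/n\lesssim rt/n$. By (6),
$$\|I_r\psi(C_0)(I-I_r)\|\gtrsim t\cdot\frac rn\cdot\frac n{rt}=1.$$
This contradicts the first part of (15).

**Case $q/r\to\infty$.** Let $d=(d_j)=\Pi^\top\mathbf1$, and put $d_+=I_rd$ and $d_-=d-d_+$. Since $C_0\succeq dd^\top/n$, we have $d^\top\psi(C_0)d\le tn\lesssim rt^2$. Since $C_0\succeq D/\kappa$, we have $d_+^\top\psi(C_0)d_+\lesssim rt^2$. Hence $v=d_-/\|d_-\|$ satisfies
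$$v^\top\psi(C_0)v\lesssim r/q\to0.$$
Now choose a unit vector $u\in\ker\Pi$ supported on $r/2<j\le r$. Then $u^\top C_0u\lesssim t$, so Jensen's inequality gives $u^\top\psi(C_0)u\gtrsim1$. This contradicts the second part of (15). ∎
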